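\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}

\title{GFlowNets from Hidden Compositional Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
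\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) are motivated by an informal conjecture: when the modes of a reward are related by some structure, even an unknown one, a learner that has seen a few of them can reach the others and sum over them. We prove a general form of this conjecture. An object has \emph{information width} at most $K$ if it can be split recursively into blocks, taken from a known family such as the intervals, each sharing at most $\log K$ nats with the rest of the object. The splitting may vary from object to object and is never observed. From polynomially many samples and queries to the reward, we construct in polynomial time a policy whose total variation error is at most $\eps$ plus the probability of width above $K$. It yields marginals, conditionals, free energies and entropies for any subset of the variables. No parametric model or mixing condition is assumed. The result covers unknown, ambiguous, weighted context-free grammars, and has error $\mathrm{OPT}+\eps$ for targets at distance $\mathrm{OPT}$ from such a model. The proof shows that a distribution of small width that satisfies detailed balance under crossover is determined by polynomially many bits.
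\end{abstract}

\section{Introduction}

\citet{bengio2023} extend the GFlowNets of \citet{bengio2021} from sampling to marginalization. They show that state-conditional flows, if they can be learned, give free energies, conditional probabilities and entropies. They leave open for which rewards this can be done efficiently. We give a broad sufficient condition and an algorithm that works whenever it holds.

\subsection{What kind of structure makes inference possible?}

A reward $R$ may have exponentially many well-separated modes, so that a local Markov chain cannot move between them and a dataset cannot list them. \citet[Secs.~1.1 and 3.1]{bengio2023} argue that a learner may still succeed by exploiting regularities among the modes that it was not told about. They also suggest combining data with reward queries (their Sec.~3.4). These two resources do not always suffice. Under a cryptographic assumption, there are Ising models that remain hard to sample given both their parameters and samples \citep{risteski2026}.

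The regularity we study is that objects are made of parts that depend only weakly on their surroundings. The difficulty is that the parts are hidden. A phrase of one sentence occupies positions that cut across the phrases of the next, and one sentence can have exponentially many candidate decompositions. In GFlowNet terms, decomposing objects is the job of the backward policy. It may be chosen freely, and a learner might find a choice that makes the forward policy easier to learn \citep[Sec.~2.6]{bengio2023}. Our guarantee is stated in terms of the best backward policy, although the algorithm is never given it.

\subsection{Contributions of this paper}

Let $\pi\propto R$ be a distribution on strings of length $n$, and let $\eta_K$ be the probability under $\pi$ of information width above $K$ (Definition~\ref{def:width}). Our main result is Theorem~\ref{thm:main}. Using samples from $\pi$ and queries to $R$, at a cost polynomial in the problem size, $K$ and $1/\eps$, it produces for any ordering of the variables a policy with exactly computable likelihood $P_T$ such that
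\[
\E\,\TV(P_T,\pi)\le \eta_K+\eps .
\]
The partition function, marginals, conditionals and entropies follow (Corollary~\ref{cor:inference}). The coefficient of $\eta_K$ is optimal, and $\Omega(K)$ samples are necessary. The class covered includes rewards with no short description. It also includes the uniform distribution on the length-$n$ words of any context-free language, for which polynomial-time counting was, to our knowledge, known only when the grammar is supplied.

For sampling alone, the algorithm is a plain genetic algorithm: starting from the data, it exchanges blocks between pairs of objects while respecting detailed balance (Theorem~\ref{thm:sampling}). This chain is not ergodic. It works because the information it retains about the data is limited to polynomially many bits, however large the dataset (Proposition~\ref{prop:rigid}).

Our policy is an explicit procedure that calls $R$ when it is evaluated. We make no claim about gradient descent, and the polynomials in our bounds have large degree.

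\subsection{Guarantees for GFlowNets in other works}

\citet{hu2026} and \citet{brunswic2026} relate balance losses to sampling error and analyze the convergence of training. The latter finds that training rates depend on the mixing of the fixed backward chain. \citet{gritsaev2026} exhibit tasks whose difficulty depends on the order of generation, and \citet{silva2026} identify generative marginalization models with a class of GFlowNets. We ask a different question: which property of the reward makes inference possible in time polynomial in the size of one object?

\section{Parses and Information Width}

\subsection{Notation}

Objects are elements of $\gX=\gA^n$, with $\gA$ a finite alphabet and $n\ge2$. The reward is $R:\gX\to[0,\infty)$, with $Z=\sum_xR(x)>0$ and $\pi=R/Z$. We are given a number $\Lambda\ge\max(1,n\log|\gA|)$ such that $\pi(x)\ge e^{-\Lambda}$ whenever $\pi(x)>0$. We are also given a family $\gI$ of $M$ nonempty subsets of $[n]$, called \emph{blocks}, which includes $[n]$ and the singletons. Intervals of a string and rectangles of a grid are examples.

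For a block $I$ we call $x_I$ a \emph{fragment} and $x_{I^c}$ its \emph{context}. Marginals of a distribution $p$ are written $p(x_I)$, and the empty context has probability one. We use repeatedly that, for distributions $p,g$ and $\theta>0$,
\begin{equation}\label{eq:markov}
p\{x:\ p(x)<\theta g(x)\}\le\theta .
\end{equation}

A quantity is \emph{polynomial} if it is bounded by a fixed polynomial in $n$, $|\gA|$, $M$, $\Lambda$, $K$ and the inverse accuracy in the statement at hand. Whenever we choose parameters in succession, each is polynomial or inverse polynomial and does not otherwise depend on $R$. Reward queries and arithmetic on real numbers have unit cost.

\subsection{Information width}

\begin{definition}\label{def:width}
A \textbf{parse} $\sT$ is a binary tree of blocks with root $[n]$ and singleton leaves, in which each internal block is the disjoint union of its two children. For a distribution $p$, let
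\[
L^p_I(x)=\frac{p(x)}{p(x_I)\,p(x_{I^c})},\qquad w^p(x)=\min_{\sT}\max_{I\in\sT}L^p_I(x).
\]
We call $w^p(x)$ the \textbf{information width} of $x$, and set $\eta_K=\pi\{w^\pi>K\}$ for $K\ge1$.
\end{definition}

Thus $\log L^p_I(x)$ is the pointwise mutual information between a fragment and its context. Consider the flow network whose actions create a letter or merge two fragments into a larger one. A backward policy on it assigns to each $x$ a distribution over parses. Then $\eta_K$ is the minimum, over all backward policies, of the probability of using a block with $L^\pi_I>K$.

Width is stable under reweighting and conditioning.

\begin{lemma}\label{lem:stable}
Let $p,q$ be distributions, $C,\theta>0$ and $S\subseteq[n]$. Then
\begin{enumerate}
\item[(i)] $p\{x:\ w^q(x)\le K,\ p(x)\le Cq(x),\ w^p(x)>CK/\theta^2\}\le2M\theta$;
\item[(ii)] $p\{x:\ w^p(x)\le K,\ w^{p(\cdot\mid x_S)}(x)>K/\theta^3\}\le3M\theta$.
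\end{enumerate}
\end{lemma}

\begin{proof}
Fix $I$ and distributions $g,h$ on fragments and contexts. By \eqref{eq:markov}, outside a set of $p$-mass $2\theta$ we have $p(x_I)\ge\theta g(x_I)$ and $p(x_{I^c})\ge\theta h(x_{I^c})$. There, $p(x)\le C'g(x_I)h(x_{I^c})$ implies $L^p_I(x)\le C'/\theta^2$. Taking the marginals of $q$ for $g,h$ and summing over $I$ proves (i).

For (ii), split $s=x_S$ into its part $e$ inside $I$ and its part $e'$ outside. Except with probability $\theta$, we have $p(s)\ge\theta p(e)p(e')$. Then $L_I^p(x)\le K$ implies
\[
p(x\mid s)\le(K/\theta)\,p(x_I\mid e)\,p(x_{I^c}\mid e').
\]
Apply the first paragraph to $p(\cdot\mid s)$, average over $s$ and sum over $I$.
\end{proof}

\subsection{Rewards of small width}

The \textbf{crossover} of $(x,x')$ on $I$ is the pair $\tilde x=(x'_I,x_{I^c})$, $\tilde x'=(x_I,x'_{I^c})$. When $p(x)p(x')>0$, define
\[
r^p_I(x,x')=\frac{p(\tilde x)\,p(\tilde x')}{p(x)\,p(x')}=\frac{L^p_I(\tilde x)\,L^p_I(\tilde x')}{L^p_I(x)\,L^p_I(x')} .
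\]
Since $Z$ cancels, $r^\pi_I$ is computed with four reward queries.

Let $x,x'$ be independent draws from $p$. Both $L^p_I(\tilde x)$ and $L^p_I(\tilde x')$ have mean one, so each exceeds $1/\theta$ with probability at most $\theta$. By \eqref{eq:markov}, $L^p_I(x')<\theta$ with probability at most $\theta$. Hence, for every $\rho>0$,
\begin{equation}\label{eq:swap}
\Pr\big[r^p_I(x,x')\ge\rho\ \text{ and }\ L^p_I(x)>1/(\rho\theta^3)\big]\le3\theta .
\end{equation}

\begin{definition}
A distribution $q$ has the $(\ell,C)$-\textbf{exchange property} if there are $\ell$ labels, each attached to one block, such that the following holds. Every $x$ in the support can be assigned a parse with a label on each of its blocks, and $r^q_I(x,x')\ge1/C$ whenever $x$ and $x'$ carry the same label on $I$.
\end{definition}

\begin{proposition}\label{prop:exchange}
If $q$ has the $(\ell,C)$-exchange property, then $q\{w^q>27C\ell^6/\eps^6\}\le\eps$. Moreover, every $\pi$ satisfies $\eta_K\le\TV(\pi,q)+\eps$ for some $K$ polynomial in $C,\ell,M,1/\eps$.
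\end{proposition}

\begin{proof}
Let $\gamma=\eps/\ell$ and $\theta=\gamma^2/3$. Fix a label on $I$, and let $E$ be the event that $x$ carries it and $L^q_I(x)>C/\theta^3$. If the label has probability below $\gamma$, then $q(E)\le\gamma$. Otherwise \eqref{eq:swap} gives $\gamma\,q(E)\le3\theta$, and again $q(E)\le\gamma$. Summing over labels proves the first claim.

Now let $\theta=\eps/(2M+2)$ and choose $K_0$ with $q\{w^q>K_0\}\le\theta$. The set where $w^q>K_0$ or $q<\theta\pi$ has $q$-mass at most $2\theta$, hence $\pi$-mass at most $\TV(\pi,q)+2\theta$. Lemma~\ref{lem:stable}(i) gives the second claim with $K=K_0/\theta^3$.
\end{proof}

\begin{example}[Grammars]\label{ex:grammar}
Take a context-free grammar in Chomsky normal form with nonnegative rule weights, and let $\gI$ be the intervals. A label is a nonterminal together with an interval. The total weight of the derivations of $x$ that use a given label is an inside weight, depending on $x_I$, times an outside weight, depending on $x_{I^c}$. The same holds for the largest weight.
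\begin{itemize}
\item Let $R(x)$ be the largest weight of a derivation of $x$. Labelling $x$ by a best derivation gives the exchange property with $C=1$. This covers the indicator of the language, however ambiguous, and minimum-energy scores at every temperature.
\item Let $R(x)$ be the total weight of the derivations of $x$. Call a label rare for $x$ if it accounts for less than $R(x)/(2\ell)$. Derivations with a rare label weigh less than $R(x)/2$ in total, so some derivation has none. Labelling $x$ by it gives $C=(2\ell)^2$. The tempered reward $R^\kappa$, for $\kappa>0$, has $C=(2\ell)^{2\kappa}$.
\end{itemize}
The same argument applies to hidden Markov models, and to smooth decomposable probabilistic circuits with binary products and scopes in $\gI$. By Lemma~\ref{lem:stable}(i), these rewards may also be multiplied by an \emph{arbitrary} function with values in $[0,1]$ that retains an inverse polynomial fraction of the mass.
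\end{example}

\section{Detailed Balance under Crossover}

\subsection{Balanced distributions}

Let $\alpha^p_I=r^p_I/(1+r^p_I)$, and let $\sC_I$ be the Markov kernel on pairs that performs the crossover on $I$ with probability $\alpha^\pi_I$. Equivalently, $\sC_I$ resamples from $\pi\otimes\pi$ conditioned on the orbit $\{(x,x'),(\tilde x,\tilde x')\}$.

\begin{definition}
A distribution $p$ on the support of $\pi$ is $\delta$-\textbf{balanced} if, for all $I\in\gI$,
\[
\TV\big(p\otimes p,\ (p\otimes p)\sC_I\big)=\E_{x,x'\sim p}\big|\alpha^p_I(x,x')-\alpha^\pi_I(x,x')\big|\le\delta .
\]
\end{definition}

The equality follows by summing over orbits. The target is $0$-balanced, but so are distributions far from it, such as those proportional to $\pi(x)\prod_if_i(x_i)$.

\subsection{A test for small width}

\begin{definition}
Fix $\beta\in(0,1]$ and a list $W$ of $k$ objects of positive reward. A block $I$ is \textbf{stuck} in $x$ if $r^\pi_I(x,z)<\beta$ for all $z\in W$. Let $V(W)$ be the set of objects of positive reward that have a parse with no stuck block.
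\end{definition}

Membership in $V(W)$ is decided in polynomial time by dynamic programming over $\gI$. The next lemma says that the test rarely accepts large width and rarely rejects small width.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(i)] If $p$ is $\delta$-balanced and $W\sim p^{\otimes k}$, then for all $\theta>0$,
\[
\E\,p\{x\in V(W):\ w^p(x)>4/(\beta\theta^3)\}\le kM(3\theta+4\delta/\beta).
\]
\item[(ii)] Let $\beta=\tau^2/K^2$ with $\tau\le1$, and let $C\ge1$. For every list $W$ and every distribution $p$ on the support of $\pi$,
\[
p\{x\notin V(W):\ w^\pi(x)\le K,\ p(x)\le C\pi(x)\}\le\sum_{I\in\gI}\Big(2C\tau+\frac{CK}{\tau}\,e_I^{1/4}\Big),
\]
where $e_I=\Pr_{x,x'\sim p}[I\text{ is stuck in }x\text{ and }r^\pi_I(x,x')\ge\beta]$. If $W\sim p^{\otimes k}$, then $\E\,e_I\le1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $I$ and an entry $z$ of $W$, and draw $x\sim p$. Except with probability $4\delta/\beta$, the values of $\alpha^p_I$ and $\alpha^\pi_I$ at $(x,z)$ differ by at most $\beta/4$. In that case $r^\pi_I\ge\beta$ implies $\alpha^\pi_I\ge\beta/2$, hence $r^p_I\ge\beta/4$. Apply \eqref{eq:swap} and sum over $I$ and $z$.

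(ii) Each $x$ in the stated set has a stuck block $I$ with $L^\pi_I(x)\le K$. For each $I$ let
\[
S_I=\{x:\ I\text{ is stuck in }x,\ \ \tau\le L^\pi_I(x)\le K,\ \ \tau\pi(x)\le p(x)\le C\pi(x)\}.
\]
By \eqref{eq:markov}, the two lower bounds exclude $p$-mass at most $C\tau+\tau$. Let $\lambda$ be the product of the marginals of $\pi$ on $I$ and $I^c$. On $S_I$ we have $\tau^2\lambda\le p\le CK\lambda$.

For independent $x,x'\sim\lambda$, two applications of the Cauchy--Schwarz inequality show that $x,x',\tilde x,\tilde x'$ all lie in $S_I$ with probability at least $\lambda(S_I)^4$. When they do, $r^\pi_I(x,x')\ge\beta$. Thus
\[
e_I\ge\tau^4\lambda(S_I)^4\ge\big(\tau\,p(S_I)/(CK)\big)^4,
\]
which gives the bound. The last claim follows from $u(1-u)^k\le1/k$, with $u=\Pr_{x'\sim p}[r^\pi_I(x,x')\ge\beta]$.
\end{proof}

\subsection{Balanced distributions have short descriptions}

The next proposition is the main step of the paper. It bounds the number of essentially different balanced distributions of small width, whatever the reward.

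\begin{proposition}\label{prop:rigid}
Let $K\ge1$ and $0<\eps\le1/2$. There are polynomial $B$ and $1/\delta$, and a map $\sig$ from the $\delta$-balanced distributions to a set of at most $e^B$ values, such that $\sig(p)=\sig(q)$ implies
\[
\sum_{x:\ w^q(x)\le K}\big(q(x)-p(x)\big)_+\le2\eps .
\]
\end{proposition}

\begin{proof}
We assemble a typical object from its letters by crossovers with a fixed stock of pieces. Balance then determines its probability from the probabilities of combinations of these pieces. The parameters $\tau,k,k',\delta$ are local to this proof and are chosen in that order. Put
\[
Q=K^2/\tau^2,\qquad\gamma=\eps/(6n),\qquad\xi=\gamma/(8Q^4).
\]

\textbf{Landmarks.} Let $p$ be $\delta$-balanced. For every block $I$, draw $k$ contexts and $k'$ fragments from the corresponding marginals of $p$, all independently. Call these \emph{landmarks}. For an object $o$ written as a concatenation of pieces, some of them designated as landmarks, define its density and its weight by
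\[
d(o)=\frac{p(o)}{\prod_{\text{pieces }z}p(z)},\qquad\wt{o}=\frac{p(o)}{\prod_{\text{landmark pieces }z}p(z)} .
\]

A \emph{split} is a decomposition $I=J\sqcup J'$ within $\gI$. A \emph{frame} is a split together with five landmarks: contexts $y_I,y_J,y_{J'}$, a fragment $a'$ on $J$, and a fragment $b'$ on $J'$. There are at most $M^2k^3k'^2$ frames. Given a frame and arbitrary fragments $a$ on $J$ and $b$ on $J'$, consider the following two crossovers, on $J$ and on $J'$ respectively:
\begin{align}
(a,y_J),\ (a',b',y_I)\ &\longmapsto\ (a',y_J),\ (a,b',y_I),\label{eq:first}\\
(b,y_{J'}),\ (a,b',y_I)\ &\longmapsto\ (b',y_{J'}),\ (a,b,y_I).\label{eq:second}
\end{align}
They involve seven objects. The same pieces appear on both sides of each line. Hence its ratio $r^p$ is the product of the output densities divided by the product of the input densities, and the same holds with weights.

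\textbf{Most objects of small width can be assembled.} Call $x$ \emph{linked} if $p(x_i)\ge\tau$ for all $i$, and there are a parse $\sT$ and landmark contexts $(y_I)_{I\in\sT}$ such that:
\begin{itemize}
\item $d(x_I,y_I)\in[\tau,K]$ for all $I\in\sT$;
\item at each split of $\sT$, with $a=x_J$ and $b=x_{J'}$, we have $p(a,b)\le Q\,p(a)p(b)$, and some landmarks $a',b'$ put all seven densities in $[1/Q,Q]$.
\end{itemize}
For each $x$ with $w^p(x)\le K$, fix a parse attaining its width. We bound the expected mass of those $x$ for which a requirement fails.

Letters of probability below $\tau$ account for mass at most $n|\gA|\tau$. For each $I$, the event $L^p_I(x)<\tau$ accounts for at most $\tau$. For a fragment $z$ on $I$, let $v(z)$ be the probability that a random context $y$ has $d(z,y)\in[\tau,K]$. The expected mass of the $x$ with $L^p_I(x)\in[\tau,K]$ and no suitable landmark context is at most
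\[
\sum_zp(z)\,Kv(z)\,(1-v(z))^k\le K/k .
\]

At a split, write $x=(a,b,y)$ and $g(x)=p(a,b)\,p(y\mid b)$. Then
\[
\frac{p(a,b)}{p(a)p(b)}=L^p_J(x)\,\frac{g(x)}{p(x)} .
\]
By two uses of \eqref{eq:markov}, this lies in $[\tau,K/\tau]$ except on mass $2\tau$. If none of the failures so far occurs, then $d(a,b,y_I)\in[\tau^2,K^2/\tau]$, so $(a,b)$ belongs to
\[
E=\{(a,b):\ d(a,y_J),\ d(b,y_{J'}),\ d(a,b,y_I)\in[1/Q,Q]\}.
\]
It remains to find landmarks with $(a',b')\in E$ and $(a,b')\in E$. Fix the three contexts and let
\begin{align*}
E'&=\{(a,b)\in E:\ (a',b)\in E\text{ for some landmark }a'\},\\
E''&=\{(a,b)\in E':\ (a,b')\in E'\text{ for some landmark }b'\}.
\end{align*}
Every point of $E''$ has the required landmarks. Under the product measure $p(a)p(b)$, each of $E\setminus E'$ and $E'\setminus E''$ has expected mass at most $1/k'$, again by $u(1-u)^{k'}\le1/k'$. Passing to $p(a,b)$ costs a factor $K/\tau$, and there are $k^3$ triples of contexts.

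The expected mass of unlinked objects of width at most $K$ is therefore at most
\[
n|\gA|\tau+M\Big(\tau+\frac Kk\Big)+M^2\Big(2\tau+\frac{2k^3K}{\tau k'}\Big).
\]
Choose $\tau,k,k'$ to make this at most $\eps/6$.

\textbf{Few of these crossovers violate balance.} Call an input pair \emph{faulty} for $p$ if it has positive probability and $|\alpha^p-\alpha^\pi|>\xi$ on the block being exchanged. For each block, faulty pairs have $(p\otimes p)$-mass at most $\delta/\xi$. For a frame, form the sum
\[
\sum_{a:\ \eqref{eq:first}\text{ faulty}}\wt{a,y_J}\wt{a',b',y_I}\ +\sum_{a,b:\ \eqref{eq:second}\text{ faulty}}\wt{b,y_{J'}}\wt{a,b',y_I}.
\]
Averaging over the independent landmarks cancels the denominators of the weights, so this sum has expectation at most $2\delta/\xi$. By Markov's inequality we can fix landmarks for $p$ with both of the following properties:
\begin{enumerate}
\item[(a)] unlinked objects of width at most $K$ have mass at most $\eps/2$;
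\item[(b)] the sums above, added over all frames, total at most $\Delta=6M^2k^3k'^2\delta/\xi$.
\end{enumerate}
Choose $\delta$ so that $8Q^3\Delta\le\eps/2$.

\textbf{The signature.} Let $\sig(p)$ consist of the landmarks and a table of the integers $\lfloor(Q/\gamma)\min(\wt o,2Q)\rfloor$. The table ranges over the objects in \eqref{eq:first} and \eqref{eq:second} made only of landmarks, and over the objects $(c,y_{\{i\}})$ made of any letter $c$ and a landmark context. This takes polynomially many bits.

\textbf{Comparison.} Suppose $\sig(p)=\sig(q)$, and let $u(o)=\wt o_p/\wt o_q$. Let $x$ be linked for $q$, and fix a parse and frames witnessing this. Every table object used for $x$ has $\wt o_q\in[1/Q,Q]$, and therefore $|u(o)-1|\le\gamma$.

Call one of the crossovers used for $x$ \emph{broken} if its input is faulty for $q$, or if its input is faulty for $p$ and both input objects have $u\ge1/2$. Suppose none is broken. We show by induction from the leaves that
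\begin{equation}\label{eq:induction}
u(x_I,y_I)\ge(1-\gamma)^{6|I|-5}\qquad(I\in\sT).
\end{equation}
At a leaf this follows from the table. All lower bounds on $u$ in the induction are at least $(1-\gamma)^{6n}\ge1-\eps\ge1/2$. So each crossover reached is faulty for neither distribution, and $|\alpha^p-\alpha^q|\le2\xi$. The density bounds give $r^q\in[Q^{-4},Q^4]$, so $\alpha^q$ and $1-\alpha^q$ are both at least $1/(2Q^4)$. Consequently
\[
r^p\ge\frac{\alpha^q-2\xi}{1-\alpha^q+2\xi}\ge(1-\gamma)\,r^q .
\]
Expressing the ratios through weights and using the table, \eqref{eq:first} and \eqref{eq:second} give
\[
u(a,b',y_I)\ge(1-\gamma)^3\,u(a,y_J),\qquad u(a,b,y_I)\ge(1-\gamma)^2\,u(b,y_{J'})\,u(a,b',y_I).
\]
This proves \eqref{eq:induction}. At the root the context is empty, so $p(x)\ge(1-\eps)q(x)$.

Finally we bound the mass of objects with a broken crossover. If \eqref{eq:first} is broken, it contributes at least $q(a)/(4Q^2)$ to the total in (b), for $p$ or for $q$. If \eqref{eq:second} is broken, it contributes at least $q(a)q(b)/(4Q^2)\ge q(a,b)/(4Q^3)$. The objects containing $a$, or $(a,b)$, have $q$-mass $q(a)$, or $q(a,b)$. So the objects with a broken crossover have $q$-mass at most $8Q^3\Delta\le\eps/2$. Together with (a), this shows that $p\ge(1-\eps)q$ on $\{w^q\le K\}$ outside a set of $q$-mass $\eps$.
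\end{proof}

\section{Sampling by Recombination}

\subsection{The procedure}

\begin{definition}\label{def:run}
Fix parameters $m,k,\beta,t_{\max}$, and let $D$ be a population of $m$ objects of positive reward. A \textbf{run} from $D$ consists of the following steps.
\begin{enumerate}
\item Shuffle $D$, and draw $t$ uniformly from $\{0,\dots,t_{\max}-1\}$.
\item Repeat $t$ times: pick a block $I$ and two distinct members uniformly, and apply $\sC_I$ to them. Call the result $(Y_1,\dots,Y_m)$.
\item Output $Y_1$ if $Y_1\in V(Y_2,\dots,Y_{k+1})$, and output nothing otherwise.
\end{enumerate}
We write $q_D(x)$ for the probability that a run outputs $x$.
\end{definition}

We need a standard fact about conditioning \citep{montanari2008,raghavendra2012}.

\begin{lemma}\label{lem:pin}
Let $Y_1,\dots,Y_m\in\gX$ be exchangeable given a variable $U$, with $m\ge k\lceil k\Lambda/\delta^2\rceil$. There is $j\le k\lceil k\Lambda/\delta^2\rceil-k$ such that, given $U$ and $j$ of the $Y_i$, the law of $k$ others is within expected total variation $\delta$ of the product of its marginals.
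\end{lemma}

\begin{proof}
The entropies $h_j=H(Y_{j+1}\mid U,Y_1,\dots,Y_j)$ are nonincreasing and lie in $[0,\Lambda]$. So some multiple $j$ of $k$ in the stated range has $h_j-h_{j+k-1}\le\delta^2/k$. The expected divergence from the product is $\sum_{i<k}(h_j-h_{j+i})\le\delta^2$. Apply Pinsker's inequality.
\end{proof}

\subsection{Recombination does not amplify errors}

We will apply runs to populations produced by earlier runs. It is therefore important that the next statement allows any input distribution $q$, and that the factor in (ii) is close to one.

\begin{proposition}\label{prop:regen}
Let $K\ge1$ and $0<\zeta\le1/2$. There are polynomial $m,k,1/\beta,t_{\max}$ with the following property. Let $q$ be any distribution on the support of $\pi$, and let $D\sim q^{\otimes m}$. One can define, jointly with $D$, a random distribution $\bar p$ on that support and a random set $V$ such that
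\begin{enumerate}
\item[(i)] $\E\,\big\|q_D-\E[\bar p\,\one_V\mid D]\big\|_1\le\zeta$;
\item[(ii)] $\E\,\KL(\bar p\,\|\,\pi)\le(1+\zeta)\KL(q\,\|\,\pi)+\zeta$;
\item[(iii)] $\E\,\bar p\{x\notin V:\ w^\pi(x)\le K,\ \bar p(x)\le\pi(x)/\zeta\}\le\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We choose $\tau,k,\theta,\delta,\delta_1,m,t_{\max}$ in that order, with $\beta=\tau^2/K^2$ and $t_{\max}\ge Mm\Lambda/\delta_1^2$. We use Proposition~\ref{prop:rigid} with width $K'=4/(\beta\theta^3)$ and accuracy $\zeta/16$, and take $\delta$ no larger than the value it supplies.

\textbf{The population becomes balanced.} Fix $D$. Let $\Pi=\pi^{\otimes m}$, and let $\nu_t$ be the law of the population after $t$ crossovers. It is exchangeable. Let $\sC_I$ act on the first two members. Since $\sC_I$ resamples from a conditional of $\Pi$, the chain rule gives
\[
\KL(\nu_t\|\Pi)-\KL(\nu_t\sC_I\|\Pi)=\KL(\nu_t\|\nu_t\sC_I).
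\]
By convexity and exchangeability,
\[
\KL(\nu_t\|\Pi)-\KL(\nu_{t+1}\|\Pi)\ge\frac1M\sum_I\KL(\nu_t\|\nu_t\sC_I).
\]
Sum over $t$ and use $\KL(\nu_0\|\Pi)\le m\Lambda$. By Pinsker's inequality and convexity, the law $\nu$ of $Y$ given $D$ satisfies $\TV(\nu,\nu\sC_I)\le\delta_1$ for every $I$.

Apply Lemma~\ref{lem:pin} to $Y$ given $D$, for $k+1$ members and accuracy $\delta_1$. It yields a polynomial number $j$, bounded independently of $m$. Let $p$ be the law of $Y_1$ given $D$ and the last $j$ members. The conditional law of $(Y_1,\dots,Y_{k+1})$ is within expected total variation $\delta_1$ of $p^{\otimes(k+1)}$. Since $\sC_I$ leaves the last $j$ members unchanged,
\[
\E\,\TV\big(p\otimes p,(p\otimes p)\sC_I\big)\le3\delta_1 .
\]
So $p$ is $\delta$-balanced except with probability $3M\delta_1/\delta$. When it is not, let $\sig(p)$ be a special symbol.

\textbf{Definition of $\bar p$ and $V$.} Given $p$, draw a fresh list $W\sim p^{\otimes k}$ and a further infinite sequence from $p$, independently of everything else. Apply Lemma~\ref{lem:pin} to this sequence given $(\sig(p),W)$, for two members and accuracy $1/k$. Let $W'$ be the polynomially many members conditioned on. Set
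\[
\sigma=(\sig(p),W,W'),\qquad\bar p=\E[p\mid\sigma],\qquad V=V(W).
\]
The entropy $H(\sigma)$ has a polynomial bound that does not depend on $m$.

\textbf{Proof of (iii).} Consider the event defining $e_I$ in Lemma~\ref{lem:test}(ii). For two fresh draws from $p$ it has probability at most $1/k$. Given $\sigma$, their law is within expected total variation $1/k$ of $\bar p\otimes\bar p$. So the quantity $e_I$ for $\bar p$ has expectation at most $2/k$. The left side of (iii) is therefore at most
\[
M\Big(\frac{2\tau}{\zeta}+\frac K{\zeta\tau}\Big(\frac2k\Big)^{1/4}\Big).
\]
Choose $\tau$ and then $k$ to make this at most $\zeta$.

\textbf{Proof of (i).} Replacing $(Y_1,\dots,Y_{k+1})$ by independent draws from $p$ gives
\[
\E\big\|q_D-\E[p\,\one_V\mid D]\big\|_1\le2\delta_1 .
\]
Let $p'$ be a conditionally independent copy of $p$ given $\sigma$. By Jensen's inequality and symmetry,
\[
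\E\|(p-\bar p)\one_V\|_1\le\E\|(p-p')\one_V\|_1=2\,\E\sum_{x\in V}\big(p(x)-p'(x)\big)_+ .
\]
The two copies have the same signature. When they are balanced, Lemma~\ref{lem:test}(i) bounds the terms with $w^p>K'$, and Proposition~\ref{prop:rigid} bounds the others. The left side of (i) is thus at most
\[
2\delta_1+2\Big(\frac{3M\delta_1}{\delta}+kM\Big(3\theta+\frac{4\delta}\beta\Big)+\frac\zeta8\Big).
\]
Choose $\theta$, $\delta$ and $\delta_1$ to make this at most $\zeta$.

\textbf{Proof of (ii).} Let $Y'=(Y_1,\dots,Y_{m-j})$. The chain preserves $\Pi$, so data processing gives $\KL(\mathrm{Law}(Y')\|\pi^{\otimes(m-j)})\le m\KL(q\|\pi)$. Conditioning on $\sigma$ increases this divergence on average by $I(Y';\sigma)\le H(\sigma)$. Given $\sigma$, each member of $Y'$ has law $\bar p$. Divergence from a product measure is at least the sum of the divergences of the marginals, so
\[
(m-j)\,\E\,\KL(\bar p\|\pi)\le m\KL(q\|\pi)+H(\sigma).
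\]
A sufficiently large polynomial $m$ gives (ii).
\end{proof}

\begin{theorem}\label{thm:sampling}
Let $K\ge1$ and $\eps>0$. For suitable polynomial $m$ and $t_{\max}$, let $D\sim\pi^{\otimes m}$, and let $p_D$ be the law of $Y_1$ given $D$ after steps 1 and 2 of Definition~\ref{def:run}. Then
\[
\E\,\TV(p_D,\pi)\le\eta_K+\eps .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:regen} with $q=\pi$, and let $G=\{w^\pi\le K\}$. We have
\[
\sum_x\big(\pi-\bar p\,\one_V\big)_+\le\eta_K+\TV(\bar p,\pi)+\bar p(G\setminus V).
\]
The set $\{\bar p>\pi/\zeta\}$ has $\pi$-mass at most $\zeta$, hence $\bar p$-mass at most $\zeta+\TV(\bar p,\pi)$. The rest of $G\setminus V$ is covered by (iii). By (ii), $\E\,\TV(\bar p,\pi)\le\sqrt\zeta$. Since $p_D\ge q_D$, property (i) and convexity give $\E\,\TV(p_D,\pi)\le\eta_K+3\zeta+2\sqrt\zeta$. Take $\zeta$ small enough.
\end{proof}

The distance is measured after conditioning on $D$, so returning a data point would not meet this guarantee. One dataset yields an unlimited supply of independent draws from $p_D$.

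\section{Conditional Flows and Free Energies}

\subsection{From populations to a forward policy}

A typical partial assignment $s$ can be exponentially unlikely, so its probability cannot be estimated by counting samples. Instead we fix one variable at a time and replenish the population after each step.

Fix an ordering of the variables and rename them $1,\dots,n$. Each prefix $s$ is either \emph{dead} or holds a population $D_s$ of $m$ objects extending $s$. The empty prefix holds the data. At a live prefix of length $t<n$, perform $N$ runs from $D_s$, and let $N_c$ be the number of outputs with $x_{t+1}=c$.
\begin{itemize}
\item The policy $P_F(c\mid s)$ is $N_c/N$, plus an equal share of any leftover probability.
\item If $N_c\ge m$, the prefix $sc$ holds the first $m$ of these outputs. Otherwise it is dead.
\end{itemize}
At a dead prefix the policy is uniform and the children are dead. Prefixes of the same length use the same stored random numbers, and different lengths use independent ones. The data and these numbers are the parameters of the policy. Given them, $P_F(\cdot\mid s)$ is a deterministic function of $s$, computed by following the path to $s$. We write $P_T$ for the resulting distribution on $\gX$.

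\begin{proposition}\label{prop:policy}
For suitable polynomial parameters, with data drawn from $\pi^{\otimes m}$,
\[
\E\,\TV(P_T,\pi)\le2\sqrt{n\eta_K}+\eps .
\]
\end{proposition}

\begin{proof}
Use the parameters of Proposition~\ref{prop:regen} for width $K/\theta^3$ and accuracy $\zeta\le1/(2n)$. Crossover does not change coordinates on which all members agree. A run from $D_s$ is therefore also a run for the target $\pi_s=\pi(\cdot\mid s)$, for which the same $\Lambda$ is valid.

\textbf{An ideal process.} Extend each sequence of runs to an infinite one. Whenever $q_{D_s}\{x_{t+1}=c\}>0$, let $D_{sc}$ be the first $m$ outputs with letter $c$. This agrees with the construction at live prefixes. Starting from $P(\emptyset)=1$ and $q_\emptyset=\pi$, define
\[
P(sc)=P(s)\,q_{D_s}\{x_{t+1}=c\},\qquad q_{sc}=q_{D_s}(\cdot\mid x_{t+1}=c),\qquad\mu_t=\sum_{|s|=t}P(s)\,q_s ,
\]
omitting prefixes with $P(s)=0$. Then $\mu_0=\pi$, $\mu_{t+1}=\sum_{|s|=t}P(s)\,q_{D_s}$ and $\mu_n(x)=P(x)$. Given the populations at lengths below $t$, the measure $\mu_t$ is determined, and each $D_s$ with $|s|=t$ has law $q_s^{\otimes m}$.

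\textbf{A potential.} Let $\varphi(u)=u\log u-u+1$. For a measure $\mu$ of mass at most one on the support of $\pi$, define the convex function $\Phi(\mu)=\sum_x\pi(x)\,\varphi(\mu(x)/\pi(x))$. It satisfies
\begin{equation}\label{eq:chain}
\Phi(\mu_t)=\sum_{|s|=t}\Big[\pi(s)\,\varphi\Big(\frac{P(s)}{\pi(s)}\Big)+P(s)\,\KL(q_s\|\pi_s)\Big].
\end{equation}
For $u,v\in[0,1]$ and $d=|u-v|$, we have $|u\log u-v\log v|\le d(2+\log(1/d))$. Summing and using Jensen's inequality, with $\omega=\|\mu-\mu'\|_1\le2$,
\begin{equation}\label{eq:cont}
|\Phi(\mu)-\Phi(\mu')|\le\omega\big(2\Lambda+3+\log(1/\omega)\big)\le8\Lambda\sqrt\omega .
\end{equation}

\textbf{One step.} Condition on the populations at lengths below $t$. For each $s$ of length $t$, take $(\bar p_s,V_s)$ from Proposition~\ref{prop:regen}, drawn from its conditional law given $D_s$. Let $\bar\mu=\sum_sP(s)\,\bar p_s$. By \eqref{eq:chain} and (ii),
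\[
\E\,\Phi(\bar\mu)\le(1+\zeta)\Phi(\mu_t)+\zeta .
\]
Divide the objects $x\notin V_s$, where $s$ is the prefix of $x$, into three classes:
\begin{enumerate}
\item those with $w^{\pi_s}(x)>K/\theta^3$;
\item those of the rest with $\bar\mu(x)\ge e\,\pi(x)$;
\item all others.
\end{enumerate}
Let $\mu^\circ$ be $\bar\mu$ set to zero on the first two classes. We have $\varphi\ge0$, $\varphi(0)=1$, and $\varphi(u)\ge1$ for $u\ge e$. So removing the second class does not increase $\Phi$. Removing the first increases it by at most the $\pi$-mass of that class, which is at most $\eta_K+3M\theta$ by Lemma~\ref{lem:stable}(ii).

In the third class, either $\bar p_s(x)\le\pi_s(x)/\zeta$ or $P(s)<e\zeta\pi(s)$. By (iii), the class has expected $\bar\mu$-mass at most $\zeta+e\zeta\le4\zeta$. With (i), this gives
\[
\E\big\|\mu_{t+1}-\E[\mu^\circ\mid(D_s)_{|s|=t}]\big\|_1\le5\zeta .
\]
Convexity and \eqref{eq:cont} now yield
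\[
\E\,\Phi(\mu_{t+1})\le(1+\zeta)\,\E\,\Phi(\mu_t)+\eta_K+\rho,\qquad\rho=3M\theta+19\Lambda\sqrt\zeta .
\]
Hence $\E\,\Phi(\mu_n)\le2n(\eta_K+\rho)$. Since $\varphi(u)\ge(1-u)^2/2$ on $[0,1]$, the Cauchy--Schwarz inequality gives
\[
\E\sum_x(\pi-\mu_n)_+\le2\sqrt{n\eta_K}+2\sqrt{n\rho}.
\]

\textbf{Finitely many runs.} The probability $P_T(x)$ is at least the product of the numbers $(N_c/N)\one\{N_c\ge m\}$ along the path to $x$, computed from the ideal populations. At each prefix, these numbers fall short of the ideal transition probabilities by a total of at most $\sqrt{|\gA|/N}+|\gA|m/N$ in conditional expectation. Telescoping the products,
\[
\E\sum_x(\mu_n-P_T)_+\le n\Big(\sqrt{|\gA|/N}+|\gA|m/N\Big).
\]
Choose $\theta$ and $\zeta$, and then $N$, so that the two extra terms add up to at most $\eps$.
\end{proof}

\subsection{The main theorem}

To remove the factor $n$ and the square root, we first restrict the reward to the objects that pass the width test.

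\begin{theorem}\label{thm:main}
There is an algorithm that takes $\gI$, $\Lambda$, $K\ge1$, $\eps\in(0,1)$, polynomially many independent samples from $\pi$, and query access to $R$, and outputs parameters of polynomial size in polynomial time. For every ordering of the variables, these parameters define a forward policy on the prefixes in that order. The policy can be evaluated exactly in polynomial time with queries to $R$, and its terminating distribution satisfies
\[
\E\,\TV(P_T,\pi)\le\eta_K+\eps .
\]
The expectation is over the samples and the stored random numbers.
\end{theorem}

\begin{proof}
We may assume $\eta_K\le1-\eps$. Let $G=\{w^\pi\le K\}$ and $\eta'=\eps^2/(256n)$. Use $k$ of the samples as a list $W$, and let $V=V(W)$.

Lemma~\ref{lem:test}(ii), with $p=\pi$ and $C=1$, lets us choose $\beta$ and $k$ so that $\E\,\pi(G\setminus V)\le\eps^2/16$. Since $\pi$ is $0$-balanced, Lemma~\ref{lem:test}(i) then gives a polynomial $K_1$ with
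\[
\E\,\pi\{x\in V:\ w^\pi(x)>K_1\}\le\eps^2\eta'/16 .
\]
With probability at least $1-\eps/2$, these two masses are at most $\eps/4$ and $\eps\eta'/4$. Assume this event. Then $\pi(V)\ge1-\eta_K-\eps/4\ge\eps/2$. The distribution $\pi'=\pi(\cdot\mid V)$ satisfies
\[
\TV(\pi',\pi)\le\eta_K+\eps/4,\qquad\pi'\le(2/\eps)\pi,\qquad\pi'\{w^\pi>K_1\}\le\eta'/2 .
\]
Lemma~\ref{lem:stable}(i) gives a polynomial $K_2$ with $\pi'\{w^{\pi'}>K_2\}\le\eta'$.

The reward $R\,\one_V$ can be evaluated in polynomial time. Apply Proposition~\ref{prop:policy} to it with width $K_2$ and accuracy $\eps/16$. Its expected error relative to $\pi'$ is at most $\eps/8+\eps/16$. For its data, take the first $m$ of $\lceil32m/\eps^2\rceil$ further samples that lie in $V$. By Markov's inequality for the waiting time, there are too few with probability at most $\eps/16$, in which case we use the uniform policy. The total expected error is at most
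\[
\frac\eps2+\frac\eps{16}+\Big(\eta_K+\frac\eps4\Big)+\Big(\frac\eps8+\frac\eps{16}\Big)=\eta_K+\eps .\qedhere
\]
\end{proof}

\subsection{Marginals, free energies and entropies}

For an assignment $s$ to a set $S$ of variables, the state-conditional flow of \citet[Sec.~4.3]{bengio2023} has initial value $F(s\mid s)=\sum_{x:\,x_S=s}R(x)$. Its negative logarithm is the free energy of $s$.

\begin{corollary}\label{cor:inference}
Let $S\subseteq[n]$ be arbitrary, and use the policy of Theorem~\ref{thm:main} in an order that lists $S$ first. Let $\Delta=\TV(P_T,\pi)$, so that $\E\Delta\le\eta_K+\eps$. The following take polynomial time.
\begin{enumerate}
\item[(i)] Computing $P_T(s)$ and sampling from $P_T(\cdot\mid s)$, where
\[
\sum_s|P_T(s)-\pi(s)|\le2\Delta,\qquad\sum_s\pi(s)\,\TV\big(P_T(\cdot\mid s),\pi(\cdot\mid s)\big)\le2\Delta .
\]
\item[(ii)] Computing $\hat Z=R(x)/P_T(x)$ from a draw $x\sim P_T$, where
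\[
\E_x|\hat Z-Z|\le2\Delta Z,\qquad\E_x\sum_s\big|\hat ZP_T(s)-F(s\mid s)\big|\le4\Delta Z .
\]
\item[(iii)] Estimating the entropy of $x_S$ under $\pi$ with expected error at most $\Delta n\log|\gA|+h(\Delta)+\eps$, where $h$ is the binary entropy.
\end{enumerate}
\end{corollary}

\begin{proof}
The probability $P_T(s)$ is a product of policy values, and $P_T(\cdot\mid s)$ is obtained by continuing from $s$. Marginalization contracts total variation, and the triangle inequality gives the second bound in (i). For (ii), $\E_x|\hat Z/Z-1|\le\sum_x|\pi(x)-P_T(x)|$, and the second bound follows by adding the error from (i).

For (iii), Fano's inequality for a maximal coupling bounds the difference of the two entropies by $\Delta n\log|\gA|+h(\Delta)$. The entropy under $P_T$ is the mean of $-\log P_T(x_S)$. This variable exceeds $\Lambda+u$ with probability at most $e^{-u}$, so an average of polynomially many draws estimates its mean.
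\end{proof}

The mutual information between any two sets of variables follows from three entropies. Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:exchange} gives an agnostic guarantee.

\begin{corollary}
Let $\mathrm{OPT}$ be the total variation distance from $\pi$ to the distributions with the $(\ell,C)$-exchange property. Theorems~\ref{thm:sampling} and~\ref{thm:main} and Corollary~\ref{cor:inference} hold with $\mathrm{OPT}$ in place of $\eta_K$, at a cost polynomial in $n,|\gA|,M,\Lambda,\ell,C,1/\eps$. This includes all the models of Example~\ref{ex:grammar} that have the exchange property.
\end{corollary}

For instance, membership queries and uniformly random positive examples suffice to approximately count the length-$n$ words of an unknown context-free language, given only a bound on the size of its grammar.

\subsection{What cannot be improved}

Let $R$ be the indicator of $J\le2^{n/2}$ random points of $\{0,1\}^n$. Each of them has width at most $J$. A query or an output hits a point absent from the data with probability $O(2^{-n/2})$. So with $m$ samples and $2^{o(n)}$ queries, the expected error is at least $1-m/J-o(1)$, and $\Omega(K)$ samples are necessary. Now take $J=\lfloor2^{n/2}\rfloor$, give these points total mass $\eta$, and put the remaining mass on one known point. Then $\eta_K\le\eta$ for $K\ge1/(1-\eta)$, while polynomial resources leave error $\eta-o(1)$. The coefficient of $\eta_K$ is therefore optimal.

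Reward queries are also needed when the policy is used. The uniform distribution on any half of $\gX$ has $\eta_K\le\eps$ for a polynomial $K$, by Lemma~\ref{lem:stable}(i). By counting, most such distributions are far from every sampler that has a description of polynomial length and no access to $R$.

\section{Related Work}

\subsection{Contrast with Markov chain and evolutionary methods}

The closest sampling guarantee is that of \citet{koehler2024}, who start a Markov chain from a random data point. Their sample size is nearly linear in the number of slow eigenvalues, which plays the role of the number of modes. Theorem~\ref{thm:sampling} allows exponentially many modes, almost none of which appear in the data.

Crossover with an acceptance step is the basis of evolutionary Monte Carlo \citep{liang2000}, and we do not claim it as new. Convergence results for recombination dynamics include those for product equilibria \citep{rabani1998} and for Ising models at high temperature \citep{caputo2024}. The first step of Proposition~\ref{prop:regen}, which obtains approximate balance from entropy dissipation without mixing, is the local stationarity argument of \citet{liu2024local}. Replenishing a population is related to sample amplification \citep{axelrod2020}, and counting by successive conditioning goes back to \citet{jerrum1986}. Our additions are Proposition~\ref{prop:rigid} and its use to repeat the replenishment without compounding the error.

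\subsection{Contrast with learning low-rank models}

\citet{kakade2023} and \citet{liumoitra2024} learn low-rank sequence distributions from an oracle for conditional probabilities or conditional samples. Tensor-train cross approximation \citep{oseledets2010} reconstructs a low-rank array from entries that combine stored prefixes and suffixes. These methods return a model that no longer needs the oracle, which ours does not. They rely on low rank along one known order. We assume no rank condition, allow a different hidden parse for every object, and obtain conditional probabilities as an output.

\subsection{Contrast with algorithms for grammars}

Given the grammar, \citet{gore1997} approximately count and sample the words of a context-free language in quasi-polynomial time. Polynomial time was reached for nondeterministic automata by \citet{arenas2021} and for grammars by \citet{meel2024}. Those algorithms need no samples. Ours needs no description of the model, and does not attempt to learn one, a task that faces cryptographic obstacles even with membership queries \citep{angluin1995}. Testing fragments in one another's contexts is also the principle of distributional learning, which identifies restricted classes of grammars \citep{clark2007}.

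\section{Conclusions and Open Questions}

If most objects can be built from parts that share logarithmically little information with their contexts, then samples and reward queries suffice for sampling and marginalization in polynomial time. The parts need not be identified, and the reward need not belong to any model class. This gives a precise setting in which the generalization across modes anticipated for GFlowNets provably occurs.

Several questions remain. We need a known family of candidate blocks, and do not know when it can be discovered. We assume exact samples, whereas active learning supplies a biased collection of visited modes. Our analysis gives large polynomials, and the true cost of recombination may be much lower. Finally, it would be useful to know whether a neural policy trained on recombined populations with a balance loss can inherit these guarantees.

\end{document}
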